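# THE WORST-CASE SIZE OF AN UNDIRECTED NONNEGATIVE GRAPH REDUCTION IS EXPONENTIAL IN THE KRYLOV DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph reduction replaces a large graph by a small one on which a graph neural network is cheaper to train. For polynomial filters of degree $K$ on $d$ features, clustering the propagated features approximately preserves every output, but its size guarantee is exponential in $(K+1)d$, the maximal dimension of the block Krylov subspace. The squared training loss asks for much less. It depends on $O(Kd^2)$ numbers, and without a graph $O(d/\varepsilon^2)$ rows preserve it. A method that synthesizes its own nodes, edges and features might therefore be exponentially better than coarsening. We prove that in the worst case it is not, provided that the reduced graph is undirected, has nonnegative weights and features, propagates with an operator of norm at most one, and counts every node in the loss. For filters with bounded coefficients and $d$ output channels, the optimal number of nodes is $(1/\varepsilon)^{\Theta(Kd)}$ for every $K\ge1$, every $d$ above an absolute constant, and every additive error $\varepsilon\le2^{-CK}$. Almost no node of the hard instances can be saved. In particular, there are 7-regular graphs with $n$ nodes and $O(\log n)$ binary features for which a small constant error on one-hop filters forces $0.99n$ nodes. Allowing directed edges, negative edges or negative features makes the size polynomial in $d$ for fixed $K$ and $\varepsilon$.

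## 1 INTRODUCTION

The cost of training a graph neural network (GNN) grows with the graph, and a common remedy is to train on a smaller substitute. *Coarsening* builds the substitute by merging nodes (Loukas, 2019; Huang et al., 2021; Joly & Keriven, 2024). *Condensation* optimizes a synthetic graph whose nodes need not correspond to original ones (Jin et al., 2022; see Gupta et al., 2026, for a critical account). Both rest on the expectation that a large graph has a small counterpart that poses nearly the same training problem.

For polynomial filters, Anonymous (2027) identifies what a coarsening must retain: the block Krylov subspace spanned by the features and their first $K$ propagations. The worst-case error of the lifted outputs is bounded on both sides by a $k$-means objective in dimension $(K+1)d$. Making such an objective small can take exponentially many clusters. This does not show that *training* needs that many nodes. The same obstruction occurs for $K=0$, where $O(d/\varepsilon^2)$ reweighted rows nevertheless preserve the squared loss (Batson et al., 2012), and $O(d^2)$ rows preserve it exactly (Maalouf et al., 2019). For $K\ge1$, block Lanczos gives an exact model of order $(K+1)d$ (Golub & Meurant, 2010), but its matrices have entries of both signs.

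It is known that requiring a reduced model to be a network can be costly. Positive realizations of linear systems may need more states than signed ones (Benvenuti & Farina, 2004). Networks that preserve terminal cuts may need exponential size (Krauthgamer & Rika, 2013), and those that preserve flows may need unbounded size (Krauthgamer & Mosenzon, 2023). These results concern exact preservation of other quantities. We know of no earlier exponential lower bound, at constant error, for synthetic graphs and linear filters.

In this paper, we determine the worst-case size of a reduction up to a constant in the exponent. Reductions are undirected, nonnegative and nonexpansive, and all their nodes enter the loss (Definition 1). Our contributions are as follows:

- For $K\ge1$, $d\ge d_0$ and $\varepsilon\le2^{-CK}$, the optimal size is $(1/\varepsilon)^{\Theta(Kd)}$, and a weighted clustering of the propagated features attains it (Theorem 1). One propagation step thus changes the dependence on $d$ from at most linear to exponential.
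- We construct 7-regular graphs all of whose sufficiently accurate reductions have almost as many nodes as the original (Theorem 2).
- The bound applies to the squared training loss with arbitrary synthetic targets. When a ReLU layer precedes the filter, it also applies to arbitrary real synthetic features (Corollary 1).
- Symmetry, nonnegativity of the edges and nonnegativity of the features are each necessary for the lower bound (Section 4).

## 2 TECHNICAL BACKGROUND

### 2.1 Graph notation

A *graph* with $n$ nodes and $d$ features is a pair $(S,X)$, where $S\in\mathbb R_{\ge0}^{n\times n}$ is symmetric with $\|S\|_2\le1$ and $X\in\mathbb R_{\ge0}^{n\times d}$. The GCN operator of any undirected weighted graph is such an $S$. We write $\|\cdot\|_*$ for the nuclear norm and $|y|$ for Hamming weight. The letters $c,C$ denote positive absolute constants that may change between occurrences.

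### 2.2 Graph reduction

**Definition 1 (Reduction).** Let $(S,X)$ be a graph with $\|X\|_F=1$. A *reduction* with $k$ nodes is any graph $(S',X')$ with $k$ nodes and the same number of features.

No relation between the two node sets is required. Positive node weights are included: if $H$ is a diagonal weight matrix and $HS_c$ is symmetric, the weighted pair $(S_c,X_c)$ is represented by $(H^{1/2}S_cH^{-1/2},H^{1/2}X_c)$. The definition therefore covers the coarse graphs of Anonymous (2027), with or without pruning, as well as sampled subgraphs and undirected synthetic graphs with nonnegative features.

### 2.3 Polynomial filters and the Krylov subspace

Following Anonymous (2027), we consider the outputs and coefficient class

$$O_W(S,X)=\sum_{\ell=0}^KS^\ell XW_\ell,\qquad\mathcal W=\Big\{W:\ W_\ell\in\mathbb R^{d\times d},\ \sum_{\ell=0}^K\|W_\ell\|_2\le1\Big\}.$$

The block Krylov subspace is the column space of the trajectory $\mathcal Z=[X,SX,\dots,S^KX]$. The Gram matrix of $\mathcal Z$ consists of the moments $M_j=X^\top S^jX$ for $0\le j\le2K$. The moments of a reduction are denoted $M_j'$.

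## 3 METHODOLOGY

Sections 3.1 and 3.2 give the criterion and the main results. Sections 3.3 and 3.4 describe the hard instance and how it is recovered from a reduction. Appendix A states the published tools we use, and Appendix B contains the proofs.

### 3.1 Reduction criterion

Outputs on unrelated node sets cannot be compared entry by entry, so we compare their energies.

**Definition 2.** The *distortion* of a reduction is

$$\mathcal D=\sup_{W\in\mathcal W}\Big|\,\|O_W(S,X)\|_F^2-\|O_W(S',X')\|_F^2\,\Big|.$$

Let $k^\star(d,K,\varepsilon)$ be the least $k$ such that every graph with $d$ features and $\|X\|_F=1$ has a reduction with at most $k$ nodes and $\mathcal D\le\varepsilon$.

**Proposition 1.** *Every reduction satisfies the following.*

(i) $\mathcal D\le\max_{j\le2K}\|M_j-M_j'\|_*\le4\mathcal D$. *The second inequality remains true if the supremum defining $\mathcal D$ is restricted to filters $p(S)XW$ with scalar coefficients $\sum_\ell|p_\ell|\le1$ and $\|W\|_2\le1$.*

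(ii) *Let $Y,Y'$ be any real target matrices with $d$ columns. If the losses $\|O_W(S,X)-Y\|_F^2$ and $\|O_W(S',X')-Y'\|_F^2$ differ by at most $\varepsilon$ throughout $\mathcal W$, then $\mathcal D\le2\varepsilon$.*

Small distortion is thus necessary for preserving the training loss, whatever targets a method synthesizes. It is also weaker than the criterion of Anonymous (2027): a coarsening with worst-case transfer error $\mathcal E^\star$ has $\mathcal D\le2\mathcal E^\star$ by the triangle inequality.

### 3.2 Optimal size

**Theorem 1.** *There are absolute constants $c,C,d_0$ such that, for all $K\ge1$, $d\ge d_0$ and $0<\varepsilon\le2^{-CK}$,*

$$(1/\varepsilon)^{cKd}\ \le\ k^\star(d,K,\varepsilon)\ \le\ (1/\varepsilon)^{4Kd}.$$

*The upper bound is attained by a weighted coarsening that clusters the rows of $\mathcal Z$ by direction.*

The admissible range of $\varepsilon$ does not shrink with $d$. The lower bound follows from a stronger statement.

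**Theorem 2.** *Let $K,m\ge1$, and let $N$ be a power of $4$ above an absolute constant. There is a simple 7-regular graph with*

$$n=9\,\big(N2^{N/8}\big)^{(K+2)m}$$

*nodes, the GCN operator and at most $CN$ features, such that every reduction with $k$ nodes and $\mathcal D\le\varepsilon$ satisfies*

$$k\ \ge\ \big(1-C^{K+m}\varepsilon^{1/8}\big)\,n.\tag{1}$$

*Before normalization the features lie in $[0,1]$, and they are binary if $m=1$.*

For $K=m=1$, the graph has $O(\log n)$ binary features, and a small constant error forces $k\ge0.99n$, although its moments consist of only $O(\log^2n)$ numbers. For fixed $N$, $K=1$ and growing $m$, we obtain arbitrarily large graphs with boundedly many features and no smaller exact reduction.

**Corollary 1.** *Give the graph of Theorem 2 arbitrary targets with $d$ columns. Inequality (1) holds for every $k$-node dataset $(S',X',Y')$ with $S'$ symmetric, nonnegative and of norm at most one, in either of the following cases.*

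(i) *$X'\ge0$, and the squared loss is preserved within $\varepsilon$ for all $W\in\mathcal W$.*

(ii) *$X'$ is any real matrix, and the squared loss is preserved within $\varepsilon$ for all models $p(S)\,\mathrm{ReLU}(XV)\,W$ with $\deg p\le K$, $\sum_\ell|p_\ell|\le1$, and $d\times d$ matrices $V,W$ of norm at most one.*

The models in (ii) are bias-free GPR-GNNs (Chien et al., 2021).

### 3.3 The hard instance

We force a reduction to imitate a large expander. A constant error allows it to corrupt a constant fraction of the feature coordinates at *every* node, so the names of the nodes must be protected by a code.

**Lemma 1.** *There is an absolute $\theta>0$ such that, for every sufficiently large power $N$ of $4$, there exist:*

- *a set $V_0$ of size $N2^{N/8}$ with involutions $g_1,g_2,g_3$, and a finite disjoint union $U$ of copies of $V_0$;*
- *a map $t_0:V_0\to\mathbb F_2^2$ to which $g_1,g_2,g_3$ add the three nonzero elements, respectively;*
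- *maps $\mathrm{rec}:V_0\to\{0,1\}^J$ and $\mathrm{dec}:\{0,1\}^J\to U$, where $N\le J\le CN$;*
- *real affine maps $\Lambda$ on $\mathbb R^J$ and $\Lambda_1,\Lambda_2,\Lambda_3$ on $\mathbb R^{2J}$, with linear parts of norm at most $C$.*

*Call $b\in\{0,1\}^J$ sound if $\|\Lambda(b)\|^2\le\theta N$. These objects satisfy:*

(i) *Every $f:V_0\to\mathbb R$ with mean $\bar f$ has $\|f-\bar f\|_1\le C\sum_i\|f-f\circ g_i\|_1$.*

(ii) *$\Lambda(\mathrm{rec}(v))=0$ and $\Lambda_i(\mathrm{rec}(v),\mathrm{rec}(g_iv))=0$ for all $v$ and $i$.*

(iii) *If $b$ is sound, then $\mathrm{dec}$ is constant on the Hamming ball of radius $\theta N$ around $b$. If $b,b'$ are sound and $\|\Lambda_i(b,b')\|^2\le\theta N$, then $\mathrm{dec}(b')=g_i\,\mathrm{dec}(b)$.*

This supplies the factor $d$ in the exponent. Two nested lamplighter constructions supply the factors $\log(1/\varepsilon)$ and $K$.

**Nodes and edges.** Put $\kappa=K+2$. A node of $G$ is a triple $(\xi,t_\alpha,t_\beta)$, where $t_\alpha,t_\beta\in\mathbb Z_3$ and $\xi$ is an array of cells $\xi_{j,l}\in V_0$, with column index $j\in\mathbb Z_\kappa$ and $l\in\mathbb Z_m$. We define the following permutations of the nodes:

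- $g_i$ acts on the cell $\xi_{0,0}$.
- $\alpha$ rotates column $0$, so that $(\alpha\xi)_{0,l}=\xi_{0,l+1}$, and adds $1$ to $t_\alpha$.
- $\beta$ rotates the list of columns, so that $(\beta\xi)_{j,l}=\xi_{j+1,l}$, and adds $1$ to $t_\beta$.

The eight *moves* are $\mathrm{id},g_1,g_2,g_3,\alpha^{\pm1},\beta^{\pm1}$. The *type* of a node is

$$t=\Big(\sum_{j,l}t_0(\xi_{j,l}),\,t_\alpha,\,t_\beta\Big)\in\mathcal T:=\mathbb F_2^2\times\mathbb Z_3^2.$$

Each move $s$ adds a fixed element $\bar s$ to the type, and these eight elements are distinct. The seven nontrivial moves therefore define a simple 7-regular graph. Its GCN operator $S$ averages over all eight moves.

**Features.** We pack each column into base-four digits, as in the stack encoding of Siegelmann & Sontag (1995):

$$b=\mathrm{rec}(\xi_{0,0}),\qquad z_j=3\sum_{l\ge0}4^{-l-1}\,\mathrm{rec}(\xi_{j,\,l\bmod m})\in[0,1]^J.$$

Let $x=(b,z_0,z_1,z_{-1})\in[0,1]^D$ with $D=4J$. The row vector $e(t,x)$ has one block for each type. Block $t$ contains $(x,\mathbf 1-x)$, and the other blocks vanish. Let $\nu\in[D/2,D]$ be the mean of $\|e\|^2$ over $G$. The rows of $X$ are $e/\sqrt{n\nu}$, so there are $72D$ features and $\|X\|_F=1$.

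### 3.4 Decoding a reduction

We first show that an accurate reduction carries randomized versions of the eight moves.

**Lemma 2.** *Let a reduction of $G$ have node set $\Omega$ and $\mathcal D\le\varepsilon$, where $0<\varepsilon\le c$. Put $\delta=CK\varepsilon^{1/4}$. There are a probability measure $\mu$ on $\Omega$, a map $t:\Omega\to\mathcal T$, a map $x=(b,z_0,z_1,z_{-1}):\Omega\to\{0,1\}^J\times[0,1]^{3J}$, and a coupling $\omega_s$ of $\mu$ with itself for each move $s$, with $\omega_{s^{-1}}=\omega_s^\top$. Write $\mathbb E_s$ for expectation over $(v,w)\sim\omega_s$, and set $F_sf(v)=\mathbb E_s[f(w)\mid v]$, $P=\frac18\sum_sF_s$ and $e=e(t,x)$. Then:*

(i) *Under $\omega_s$, $t(w)=t(v)+\bar s$ with probability at least $1-\delta$.*

(ii) *$\|\nu^{-1}\mathbb E_\mu[e^\top P^je]-M_j\|_*\le\delta$ for $0\le j\le2K$.*

(iii) *Let $A$ be an affine map whose linear part has norm at most $L$. If $A(x(v),x(sv))=0$ throughout $G$, then $\mathbb E_s\|A(x(v),x(w))\|^2\le CL^2\delta\nu$ on $\Omega$.*

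Only three columns of the array appear in the features. The others lie in the Krylov subspace, because on $G$

$$8Sz_j=z_{j-1}+6z_j+z_{j+1}\qquad(j\ne0).$$

On $\Omega$, we accordingly set $f_0=z_0$, $f_1=z_1$, $f_{K+1}=z_{-1}$, and

$$f_{j+1}=(8P-6)f_j-f_{j-1}\qquad(1\le j\le K-1).$$

The recursively defined functions need not be nonnegative. A sum-of-squares identity nevertheless controls all of them at once.

**Lemma 3.** *In the setting of Lemma 2, with $\delta\le1$,*

$$\mathbb E_\beta\|f_{j+1}(v)-f_j(w)\|^2\le C^K\sqrt\delta\,\nu\qquad(0\le j\le K),$$

$$\mathbb E_s\|f_j(v)-f_j(w)\|^2\le C^K\sqrt\delta\,\nu\qquad(1\le j\le K+1,\ s\ne\beta^{\pm1}).$$

The exponent of $\delta$ is independent of $K$, so every column can be read to $\Omega(\log(1/\varepsilon))$ digits. Each node of the reduction thereby determines an entire array. By expansion, each decoded cell is nearly uniform on a copy of $V_0$ given the later cells, and this forces almost $n$ distinct nodes.

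## 4 ANALYSIS OF THE ASSUMPTIONS

We relax one requirement on the reduced graph at a time.

**Proposition 2.** *For every graph with $\|X\|_F=1$ and every $0<\varepsilon\le1$:*

(i) *If $X'$ may have negative entries, $2(K+1)d$ nodes give $\mathcal D=0$.*

(ii) *If $S'$ may have negative entries, $\max\{(K+1)d,\,d(d+1)/2\}$ nodes give $\mathcal D=0$.*

(iii) *If $S'$ may be nonsymmetric, $CK^2d^2\lceil2/\varepsilon\rceil^{\lceil2K/\varepsilon\rceil}$ nodes give $\mathcal D\le\varepsilon$.*

It also matters that every node enters the loss. For $K=1$, Carathéodory's theorem selects $O(d^2)$ rescaled rows of $[X,SX]$ with the original Gram matrix. Each row can be placed on the two ends of an isolated edge if the second end is excluded from the loss. Our lower bounds therefore do not extend to reductions with such auxiliary nodes. They also concern the loss as a function of the coefficients, and do not exclude a small graph that reproduces one particular minimizer.

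## 5 CONCLUSION

Among undirected, nonnegative, nonexpansive reductions, preserving the energies of bounded polynomial filters takes $(1/\varepsilon)^{\Theta(Kd)}$ nodes in the worst case, for $d\ge d_0$ and $\varepsilon\le2^{-CK}$. In this range, synthesizing a graph improves on clustering the Krylov trajectory by at most a constant in the worst-case exponent. Two questions remain open. The first is the optimal size when $K$ is much larger than $\log(1/\varepsilon)$, where monotonicity in $K$ gives the lower bound $\exp(cd\log^2(1/\varepsilon))$ for small $\varepsilon$. The second is to identify properties of real datasets that rule out the rigidity used here.

## REFERENCES

N. Agarwal, K. Chandrasekaran, A. Kolla, and V. Madan. On the expansion of group-based lifts. *SIAM J. Discrete Math.*, 2019.

Anonymous. Krylov subspace-preserving graph coarsening for scalable graph learning. Submission to *ICLR*, 2027.

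A. Anshu, N. Breuckmann, and C. Nirkhe. NLTS Hamiltonians from good quantum codes. In *STOC*, 2023.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan. Linearity testing in characteristic two. *IEEE Trans. Inf. Theory*, 1996.

L. Benvenuti and L. Farina. A tutorial on the positive realization problem. *IEEE Trans. Autom. Control*, 2004.

M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 1993.

E. Chien, J. Peng, P. Li, and O. Milenkovic. Adaptive universal generalized PageRank graph neural network. In *ICLR*, 2021.

G. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.

M. Gupta, S. Jain, V. Ramani, H. Kodamana, and S. Ranu. Position: Graph condensation needs a reset. arXiv:2605.18893, 2026.

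W. Hamilton, Z. Ying, and J. Leskovec. Inductive representation learning on large graphs. In *NeurIPS*, 2017.

Z. Huang, S. Zhang, C. Xi, T. Liu, and M. Zhou. Scaling up graph neural networks via graph coarsening. In *KDD*, 2021.

W. Jin, L. Zhao, S. Zhang, Y. Liu, J. Tang, and N. Shah. Graph condensation for graph neural networks. In *ICLR*, 2022.

A. Joly and N. Keriven. Graph coarsening with message-passing guarantees. In *NeurIPS*, 2024.

R. Krauthgamer and R. Mosenzon. Exact flow sparsification requires unbounded size. In *SODA*, 2023.

R. Krauthgamer and I. Rika. Mimicking networks and succinct representations of terminal cuts. In *SODA*, 2013.

A. Loukas. Graph reduction with spectral and cut guarantees. *J. Mach. Learn. Res.*, 2019.

A. Maalouf, I. Jubran, and D. Feldman. Fast and accurate least-mean-squares solvers. In *NeurIPS*, 2019.

A. Marcus, D. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 2015.

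H. Siegelmann and E. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.*, 1995.

M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## APPENDIX

## A EXTENDED BACKGROUND

The proof of Lemma 1 uses four published facts.

**(F1)** Every cubic graph has a 2-lift whose new adjacency eigenvalues are at most $2\sqrt2$ (Marcus et al., 2015). Hence, for each power $N\ge4$ of two, some $N$-vertex cover of the complete graph on four vertices has second eigenvalue at most $2\sqrt2$.

**(F2)** There is $\delta_0>0$ such that, for all large even $N$, some $\Phi\in\mathbb F_2^{(N/2)\times N}$ has at most $C$ ones per row and column and satisfies $|\Phi y|\ge|y|$ whenever $|y|\le\delta_0N$. This is the unique-neighbor property of the bipartite expanders of Sipser & Spielman (1996).

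**(F3)** If $f:\mathbb F_2^r\to\mathbb F_2$ violates $f(\phi)+f(\psi)=f(\phi+\psi)$ on a fraction $\rho$ of all pairs, then it differs from some linear function on at most a fraction $\rho$ of all points (Blum et al., 1993; Bellare et al., 1996).

**(F4)** A uniformly random $N\times N$ sign matrix has norm at most $C\sqrt N$ with probability tending to one (Vershynin, 2018, Theorem 4.4.5).

Two further ideas in that proof are borrowed, although we prove the versions we need. Expanding abelian lifts of exponential order appear in Agarwal et al. (2019). The clustering of words with small syndrome is used by Anshu et al. (2023).

## B PROOFS

### B.1 Proof of Proposition 1

For coefficient matrices with any common number of columns, the inner product of two filter outputs is $\sum_{i,j}\operatorname{tr}(W_i^\top M_{i+j}\widetilde W_j)$. Its values on the two graphs therefore differ by at most

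$$\max_{j\le2K}\|M_j-M'_j\|_*\ \Big(\sum_i\|W_i\|_2\Big)\Big(\sum_j\|\widetilde W_j\|_2\Big).\tag{2}$$

This gives the first inequality of (i).

For the second, write $j=a+a'$ with $a,a'\le K$, and let $p_\pm(\zeta)=(\zeta^a\pm\zeta^{a'})/2$. Then

$$\|p_+(S)XW\|_F^2-\|p_-(S)XW\|_F^2=\operatorname{tr}(W^\top M_jW).$$

Take $W$ to be the projector onto the positive eigenspaces of $M_j-M_j'$, and then onto the negative ones. Each part has trace at most $2\mathcal D$ in absolute value.

For (ii), the squared loss $\mathcal L$ satisfies $\mathcal L(W)+\mathcal L(-W)-2\mathcal L(0)=2\|O_W\|_F^2$ on either graph. □

### B.2 Proof of Lemma 1

*The expander.* Let $B$ be the graph of (F1). Identify the four vertices it covers with $\mathbb F_2^2$. This defines $t_0$ on $B$, together with three perfect matchings $g_1,g_2,g_3$. Let $\mathcal C$ be a subspace of $\ker\Phi$ of dimension $N/8$. Give each edge of $B$ an independent uniform label in $\mathcal C$, and write $a_i(h)$ for the label of $\{h,g_ih\}$. Set

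$$V_0=V(B)\times\mathcal C,\qquad g_i(h,y)=(g_ih,\ y+a_i(h)),\qquad t_0(h,y)=t_0(h).$$

Fix a nontrivial character $\chi$ of $\mathcal C$ and signs $\sigma\in\{\pm1\}^{V(B)}$. The number of edges $hh'$ whose label $a$ has $\chi(a)\ne\sigma_h\sigma_{h'}$ is binomial with parameters $3N/2$ and $1/2$. It is at most $N/100$ with probability at most $2^{-1.4N}$. There are at most $2^{9N/8}$ pairs $(\chi,\sigma)$, so we can fix labels for which this never happens.

The Laplacian of $V_0$ decomposes over characters into the forms

$$Q_\chi(f)=\sum_{hh'}\big(f_h-\chi(a_{hh'})f_{h'}\big)^2.$$

The trivial character gives the Laplacian of $B$, whose gap is at least $3-2\sqrt2$. For nontrivial $\chi$, write $f_h=\sigma_h|f_h|$, and let $\rho$ be the mean of the numbers $|f_h|$. Their unsigned energy is at most $Q_\chi(f)$, so $\|f-\rho\sigma\|^2\le CQ_\chi(f)$. Since $Q_\chi\le6\|\cdot\|^2$,

$$\rho^2N/25\le Q_\chi(\rho\sigma)\le2Q_\chi(f)+12\|f-\rho\sigma\|^2\le CQ_\chi(f).$$

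Thus $\|f\|^2\le CQ_\chi(f)$. The graph on $V_0$ has spectral gap at least $c$, and hence edge expansion at least $c$. Integrating edge expansion over level sets gives (i).

*Linear lookup.* Let $N=4^r$, and identify $V(B)$ with the pairs $h=(h_1,h_2)\in(\mathbb F_2^r)^2$. The Hadamard word of $h$ is $q_h(\phi,\psi)=\langle h_1,\phi\rangle+\langle h_2,\psi\rangle$. For a bit string $u$, write $\hat u=\mathbf 1-2u$ as a real vector. The vectors $\hat q_h$ are orthogonal. Hence, for any table $u:V(B)\to\mathbb F_2^N$, the matrix

$$L_u=N^{-1}\sum_h\widehat{u(h)}\,\hat q_h^\top$$

maps $\hat q_h$ to $\widehat{u(h)}$. Its norm is $N^{-1/2}$ times that of the sign matrix of the table.

Choose uniformly random tables $u_i$ and put $u_i'=u_i+a_i$. Each of these six tables is uniformly distributed. By (F4), we can fix them so that all six lookup matrices have norm at most $C$. Let $L_i$ be the orthogonal matrix that maps $\hat q_h$ to $\hat q_{g_ih}$.

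*Records.* The record of $(h,y)$ contains the following strings of length $N$:

$$p_1(\phi,\psi)=\langle h_1,\phi\rangle,\quad p_2(\phi,\psi)=\langle h_2,\phi\rangle,\quad q=q_h,\quad y,$$

and, for each $i$, the strings $u_i(h)$, $u_i'(h)$ and $y_i=y+a_i(h)$. These satisfy three groups of relations.

1. Each $p_j$ equals its real average over $\psi$.
2. $\hat u_i=L_{u_i}\hat q$ and $\hat u_i'=L_{u_i'}\hat q$.
3. Modulo two,
$$p_j(\phi,\psi)+p_j(\psi,\phi)+p_j(\phi+\psi,\psi)=0,\qquad q(\phi,\psi)+p_1(\phi,\psi)+p_2(\psi,\phi)=0,$$
$$\Phi y=0,\qquad y_i+y+u_i+u_i'=0.$$

We turn each scalar parity relation with $w$ terms into the real equation stating that their sum is twice the sum of $w$ new bits, and append suitable values of those bits to the record. Each such equation has boundedly many terms, and each bit occurs in boundedly many of them.

Let $\Lambda$ list the residuals of all these real equations. For two records $b,b'$, let

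$$\Lambda_i(b,b')=\big(\hat q(b')-L_i\hat q(b),\ \ y(b')-y_i(b)\big).$$

The bounds on $J$ and on the norms follow, as does (ii).

*Clusters.* Let $\mathcal Y=\{y:|\Phi y|\le\delta_0N/4\}$. For $y,y'\in\mathcal Y$, write $y\sim y'$ if $|y+y'|\le\delta_0N$. By (F2), this implies $|y+y'|\le\delta_0N/2$, so $\sim$ is an equivalence relation. The code $\mathcal C$ acts on its classes by translation. The action is free, because nonzero codewords have weight greater than $\delta_0N$. Therefore

$$U=V(B)\times(\mathcal Y/{\sim}),\qquad g_i(h,[y])=(g_ih,[y+a_i(h)]),$$

is a disjoint union of copies of $V_0$.

*Decoding.* Let $b$ be sound. At most $\theta N$ parity relations fail. By the first group of relations, $p_j$ is within Hamming distance $2\theta N$ of its majority value over $\psi$. That function of $\phi$ fails the test of (F3) on at most $7\theta N$ pairs. Hence $p_j$ is within $9\theta N$ of a linear function of $\phi$, and $q$ is within $19\theta N$ of some $q_h$.

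The bounded lookup matrices now place $u_i,u_i'$ within $C\theta N$ of $u_i(h),u_i'(h)$. Consequently, $y_i$ is within $C\theta N$ of $y+a_i(h)$. For small $\theta$, the vertex $h$ is unique, since Hadamard words are at distance $N/2$, and $y\in\mathcal Y$. Define $\mathrm{dec}(b)=(h,[y])$. Decode any other string as a nearest sound string.

A string within $\theta N$ of $b$ has its nearest sound string within $2\theta N$ of $b$. For small $\theta$, that sound string has the same $h$ and the same cluster. Finally, suppose that $b'$ is sound and $\|\Lambda_i(b,b')\|^2\le\theta N$. Then $q(b')$ is within $C\theta N$ of $q_{g_ih}$, and $y(b')$ is within $C\theta N$ of $y+a_i(h)\in\mathcal Y$. Taking $\theta$ small enough proves (iii). □

### B.3 Proof of Lemma 2

By Proposition 1, the moment errors are at most $4\varepsilon$. We also use $\|A^\top B\|_*\le\|A\|_F\|B\|_F$. It shows that changing each propagated feature matrix by $\eta$ in Frobenius norm changes the moments by at most $C\eta$, as long as all norms remain bounded.

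*Step 1: rounding the features.* Let $y$ be a row of $\sqrt\nu X'$. Denote by $y_\pm(t,j)$ the two entries of block $t$ that correspond to $x_j$ and $1-x_j$. Put $\sigma(t,j)=y_+(t,j)+y_-(t,j)$ and $c_t=D^{-1}\sum_j\sigma(t,j)$. Consider the quadratic form

$$Q(y)=\sum_{t,j}(\sigma(t,j)-c_t)^2+D\sum_{t\ne t'}c_tc_{t'}+\sum_t\sum_{j\le J}y_+(t,j)\,y_-(t,j).$$

Its matrix has norm at most $C$, and it vanishes on every row of $X$. Thus $\sum_vQ(y_v)\le C\varepsilon\nu$. All its terms are nonnegative because $X'\ge0$.

Choose $t$ maximizing $c_t$, and let $r=c_t$. Since $c_{t'}^2\le c_tc_{t'}$, the other blocks have total squared norm at most $\sum_{t'\ne t}\sum_j\sigma(t',j)^2\le Q(y)$. In block $t$, for $j>J$, choose $x_j\in[0,1]$ with $(y_+,y_-)=\sigma\cdot(x_j,1-x_j)$. For $j\le J$, choose $x_j\in\{0,1\}$ according to the larger entry. The same equality then holds with squared error at most $2y_+y_-$. Replacing each $\sigma(t,j)$ by $r$ gives

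$$\|y-r\,e(t,x)\|^2\le CQ(y).$$

The matrix $\widehat X$ with rows $r_ve(v)/\sqrt\nu$ therefore satisfies $\|X'-\widehat X\|_F\le C\sqrt\varepsilon$.

The functional $c_t$ has norm $\sqrt{2/D}$ and sends $e$ to the type indicator $1_t$. Testing the zeroth moment with $\sqrt\nu\sum_tc_t$ gives $|\sum_vr_v^2-1|\le C\sqrt\varepsilon$. After a further perturbation of size $C\sqrt\varepsilon$, we may assume that every $r_v>0$ and that $\mu_v=r_v^2$ is a probability measure.

Define $P_0(v,w)=S'_{vw}r_w/r_v$. This is a nonnegative self-adjoint contraction on $L^2(\mu)$, and $(S')^\ell\widehat X=\operatorname{diag}(r)P_0^\ell e/\sqrt\nu$.

*Step 2: constructing the couplings.* For $a\in\mathcal T$, let

$$\rho_a(v)=8\sum_{w:\,t(w)=t(v)+a}P_0(v,w).$$

On $G$ we have $8S1_t=\sum_s1_{t-\bar s}$. These identities say that a degree-one filter with bounded coefficients vanishes on $(S,X)$. By (2), its output on $(S',X')$ has norm at most $C\sqrt\varepsilon$, and so does its output on $(S',\widehat X)$. Equivalently,

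$$\mathbb E_\mu\sum_{a\in\mathcal T}\big(\rho_a-\mathbf 1[a=\bar s\text{ for some move }s]\big)^2\le C\varepsilon.\tag{3}$$

For a move $s$, begin with the measure $8\mu_vP_0(v,w)\mathbf 1[t(w)=t(v)+\bar s]$. By symmetry of $S'$, its marginals are $\mu\rho_{\bar s}$ and $\mu\rho_{-\bar s}$. Divide its $(v,w)$ entry by $\max\{1,\rho_{\bar s}(v),\rho_{-\bar s}(w)\}$. Both marginals are then at most $\mu$, and the mass removed is at most

$$\mathbb E_\mu(\rho_{\bar s}-1)_++\mathbb E_\mu(\rho_{-\bar s}-1)_+\le C\sqrt\varepsilon.$$

The two marginal deficits have the same total mass, at most $C\sqrt\varepsilon$. If this mass is nonzero, add the product of the deficits divided by it. The result is a coupling $\omega_s$. The construction commutes with transposition, and (i) holds.

*Step 3: moments.* Let $\psi(v)=\sum_w|P_0(v,w)-P(v,w)|$. By Step 2 and (3),

$$\mathbb E_\mu\psi\le C\sqrt\varepsilon,\qquad\psi\le2+|P_0\mathbf 1-1|,\qquad\mathbb E_\mu(P_0\mathbf 1-1)^2\le C\varepsilon.$$

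Hence $\mathbb E_\mu\psi^2\le C\sqrt\varepsilon$. Since $P$ is stochastic, $\|P^je(v)\|\le\sqrt D$ everywhere. Thus $(P_0-P)P^je$ has $L^2(\mu)$ norm at most $C\varepsilon^{1/4}\sqrt\nu$. The identity

$$P_0^\ell-P^\ell=\sum_{j<\ell}P_0^{\ell-1-j}(P_0-P)P^j\qquad(\ell\le K)$$

and $\|P_0\|\le1$ now give (ii).

*Step 4: affine relations.* From here on, write $\langle f,f'\rangle=\nu^{-1}\mathbb E_\mu[f(v)\cdot f'(v)]$. Split $A(x,x')=A_1(x)+A_2(x')$, with $A_2$ linear. Because $A$ has a zero in the unit cube, its constant term has norm at most $CL\sqrt D$. Therefore each $A_i(x)$ is bounded by $CL\sqrt D$, and each $1_tA_i(x)$ is a linear function of $e$ of norm at most $CL$. By (i) and the distinctness of the elements $\bar s$, the quantity $\nu^{-1}\mathbb E_s\|A\|^2$ is within $CL^2\delta$ of

$$\langle A_1,A_1\rangle+\langle A_2,A_2\rangle+16\sum_t\big\langle1_tA_1,\ P(1_{t+\bar s}A_2)\big\rangle.$$

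The same expression on $G$, with the uniform measure and $S$, is zero. Part (ii) and (2) prove (iii). □

### B.4 Proof of Lemma 3

On $G$, we have $z_1(v)=z_0(\beta v)$ and $z_0(v)=z_{-1}(\beta v)$. Lemma 2(iii) gives

$$\mathbb E_\beta\|f_1(v)-f_0(w)\|^2+\mathbb E_\beta\|f_0(v)-f_{K+1}(w)\|^2\le C\delta\nu.\tag{4}$$

This covers the case $j=0$. For $\zeta\in[1,2]$, define

$$u=\sum_{j=1}^{K+1}\zeta^{j-1}f_j,\qquad\varphi=f_1-\zeta^{K+1}f_0,\qquad\varphi^-=f_0-\zeta^{K+1}f_{K+1}.$$

With $f_{K+2}:=f_0$, we have the identity

$$u(v)-\zeta u(w)-\varphi(v)=\sum_{j=1}^{K+1}\zeta^j\big(f_{j+1}(v)-f_j(w)\big).\tag{5}$$

Consider the sum of squares

$$T(\zeta)=\frac1\nu\,\mathbb E_\beta\|u(v)-\zeta u(w)-\varphi(v)\|^2+\frac\zeta{2\nu}\sum_{s\ne\beta^{\pm1}}\mathbb E_s\|u(v)-u(w)\|^2.$$

All marginals equal $\mu$, and $\langle u,F_\beta u\rangle=\langle u,F_{\beta^{-1}}u\rangle$. On expansion, the terms $\langle u,F_su\rangle$ therefore combine into $\langle u,Pu\rangle$:

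$$T(\zeta)=T_0(\zeta)+\frac{2\zeta}\nu\,\mathbb E_\beta\big[(\varphi(v)-\varphi^-(w))\cdot u(w)\big],\tag{6}$$

where

$$T_0(\zeta)=(1+6\zeta+\zeta^2)\langle u,u\rangle-8\zeta\langle u,Pu\rangle+\langle\varphi,\varphi\rangle-2\langle\varphi-\zeta\varphi^-,u\rangle.$$

The functions $u,Pu,\varphi,\varphi^-$ are filters of $e$ of degree at most $K$, with coefficient norms summing to at most $C^K$. On $G$, the same definitions give $f_j=z_j$. There both $T$ and the last term of (6) vanish, so $T_0=0$. By Lemma 2(ii) and (2), $|T_0|\le C^K\delta$ on $\Omega$. By (4) and Cauchy–Schwarz, the last term of (6) is at most $C^K\sqrt\delta$. Hence $T(\zeta)\le C^K\sqrt\delta$ throughout $[1,2]$.

Both (5) and $u(v)-u(w)$ are polynomials in $\zeta$ of degree at most $\kappa$, with values in the corresponding space $L^2(\omega_s)$. Their coefficients are the differences we must bound. Interpolate at the points $1+i/\kappa$, $0\le i\le\kappa$. The coefficients of the $i$th Lagrange polynomial have absolute sum at most $3^\kappa\kappa^\kappa/(i!(\kappa-i)!)\le C^K$. Each coefficient of our polynomials is therefore at most $C^K$ times their maximum norm on $[1,2]$. □

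### B.5 Proof of Theorem 2

We use the graph of Section 3.3. We may assume $0<\varepsilon\le c$ and $\delta\le1$. Indeed, (1) is trivial for larger $\varepsilon$, and the case $\varepsilon=0$ follows by a limit.

Call a quantity *small* if it is at most $C^{K+m}\varepsilon^{1/8}$, and an event *likely* if its complement has small probability. A sum of polynomially many small quantities, in $K$ and $m$, is small.

Start at $v\sim\mu$ and follow moves by sampling from the couplings of Lemma 2. Every node of such a path has law $\mu$. Independently, choose a uniform coordinate $\iota\in[J]$.

*Step 1: scalar relations.* Put $\tau=4^{-m}/(10\kappa)$ and $\gamma=\frac34(1-4^{-m})^{-1}$, so that $0\le\gamma-\frac34\le4^{-m}$. Along a step from $v$ to $w$, each of the following likely holds at coordinate $\iota$ within error $\tau$:

- (a) for $\alpha$: $\ 4f_0(v)=3b(v)+f_0(w)$;
- (b) for $g_i$: $\ f_0(v)-\gamma b(v)=f_0(w)-\gamma b(w)$;
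- (c) for $\alpha$ or $g_i$: $\ f_j(v)=f_j(w)$, where $1\le j\le K+1$;
- (d) for $\beta$: $\ f_{j+1}(v)=f_j(w)$, where $0\le j\le K$.

Indeed, (a) and (b) are exact on $G$, so Lemma 2(iii) bounds their mean-square errors. Lemma 3 does the same for (c) and (d). Markov's inequality gives the claim.

*Step 2: reading digits.* For $a\in\{0,1\}^m$, define the interval

$$I_a=3\sum_{l<m}4^{-l-1}a_l+[0,4^{-m}].$$

Distinct intervals are at distance at least $2\cdot4^{-m}$. For $0\le j\le K+1$ and $0\le l<m$, let $c_{j,l}(v)\in\{0,1\}^J$ list, coordinate by coordinate, digit $l$ of an interval nearest to $f_j(v)$.

From $v$, take $j$ steps of $\beta$ to reach $w_0$, and then steps of $\alpha$ to reach $w_1,w_2,\dots$. Iterate (d) and (a), and use $f_0(w_m)\in[0,1]^J$. At coordinate $\iota$, the value $f_j(v)$ is likely within $\kappa\tau=4^{-m}/10$ of the interval with digits $b(w_0),\dots,b(w_{m-1})$. In particular, it is likely that

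$$c_{j,l}(v)=b(w_l)\quad\text{at coordinate }\iota.\tag{7}$$

The following equalities therefore likely hold at coordinate $\iota$:

$$\begin{aligned}
&\text{along }\beta:&&c_{j+1,l}(v)=c_{j,l}(w)&&(j\le K),\\
&\text{along }\alpha\text{ or }g_i:&&c_{j,l}(v)=c_{j,l}(w)&&(j\ge1),\\
&\text{along }\alpha:&&c_{0,l+1}(v)=c_{0,l}(w)&&(l\le m-2),\\
&\text{along }g_i:&&c_{0,l}(v)=c_{0,l}(w)&&(l\ge1).
\end{aligned}\tag{8}$$

The first two follow from (d), (c) and the separation of the intervals. The third follows by applying (7) at two consecutive nodes of one $\alpha$-path. For the fourth, subtracting $\frac34b$ from $f_0$ sets the first digit to zero. By (b), the resulting values at $v$ and $w$ differ by at most $4^{-m}+\tau$. Each is within $4^{-m}/10$ of its interval, so the two intervals coincide.

*Step 3: decoding cells.* By Lemma 2(iii) and Lemma 1(ii), $b(v)$ is likely sound. Likewise, along $g_i$ it is likely that $\|\Lambda_i(b(v),b(w))\|^2\le\theta N$. Since $J\le CN$, Markov's inequality shows that the two strings in each of (7) and (8) are likely within Hamming distance $\theta N/2$. In particular, both strings in any equality of (8) are likely within $\theta N$ of one sound string.

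Define $\xi_{j,l}(v)=\mathrm{dec}(c_{j,l}(v))\in U$. By Lemma 1(iii), the equalities (8) likely hold *exactly* with $\xi$ in place of $c$. Moreover, along $g_i$ it is likely that

$$\xi_{0,0}(w)=g_i\,\xi_{0,0}(v).\tag{9}$$

*Step 4: counting.* Let $R(v)$ consist of $t_\alpha(v)$, $t_\beta(v)$ and all decoded cells except $(0,0)$. By (8), (9) and Lemma 2(i), the law of $(\xi_{0,0},R)$ changes by a small total variation distance when $g_i$ is applied to its first entry. Apply Lemma 1(i) on each copy of $V_0$ and for each value of $R$, and sum. The law is then within small distance of the law obtained by resampling $\xi_{0,0}$ uniformly in its copy.

Now fix a cell $(j,l)$. Let $R_{j,l}(v)$ consist of $t_\alpha(v)$, $t_\beta(v)$ and the decoded cells that follow $(j,l)$ in lexicographic order. Let $w$ be reached from $v$ by $j$ steps of $\beta$ and then $l$ steps of $\alpha$. By (8) and Lemma 2(i), it is likely that

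$$\big(\xi_{j,l}(v),\,R_{j,l}(v)\big)=\big(\xi_{0,0}(w),\,\Psi(R(w))\big),$$

where $\Psi$ is a fixed map that reindexes cells, discards some of them, and shifts the two counters. Since $w\sim\mu$, the law of the left side is within small distance of a law in which every conditional probability of the first entry, given the second, is at most $1/|V_0|$. At the cost of doubling the distance, we may keep the true marginal of $R_{j,l}$.

By Lemma 2(ii), the law of $(t_\alpha,t_\beta)$ is within small distance of uniform on nine values. Append the $\kappa m$ cells in reverse lexicographic order, using at each step the conditional law just obtained. The errors add. Thus the law of the full decoded state $(\xi(v),t_\alpha(v),t_\beta(v))$ is within small distance of a probability measure whose atoms are all at most

$$\frac1{9|V_0|^{\kappa m}}=\frac1n.$$

The decoded state is a function of $v\in\Omega$, so it takes at most $k$ values. That set of values has probability one under its law and at most $k/n$ under the comparison measure. Hence $1-k/n$ is small, which is (1). □

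### B.6 Proofs of Theorem 1 and Corollary 1

*Lower bound.* Choose the largest admissible $N$ for which the bound $CN$ on the number of features is at most $d$, so that $N\ge cd$. Pad the features with zero columns. Deleting those columns from a reduction does not increase its distortion.

Let $C_1\ge2$ be the constant in (1), and suppose that $\varepsilon\le C_1^{-32K}$. Put $m=\lfloor\log(1/\varepsilon)/(32\log C_1)\rfloor\ge1$. Then $C_1^{K+m}\varepsilon^{1/8}\le\varepsilon^{1/16}\le1/2$, and

$$k\ge n/2\ge2^{KmN/8}\ge(1/\varepsilon)^{cKd}.$$

*Upper bound.* Let $r_v$ be the norm of row $v$ of $\mathcal Z$, so that $\sum_vr_v^2\le K+1$. Take an $\eta$-net of the unit sphere of $\mathbb R^{(K+1)d}$ with at most $(1+2/\eta)^{(K+1)d}$ points. Group the nonzero rows by the net point nearest to their direction.

Let $Q$ have one column per nonempty group, equal to the restriction of $r$ to that group, normalized to unit length. Then $Q\ge0$ and $Q^\top Q=I$, so $(S',X')=(Q^\top SQ,Q^\top X)$ is a reduction. Put $\Pi=QQ^\top$. The matrix whose row $v$ is $r_v$ times its net point is fixed by $\Pi$. Therefore $\|(I-\Pi)\mathcal Z\|_F\le\eta\sqrt{K+1}$.

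As in Anonymous (2027, Theorem 1), the errors $E_\ell=S^\ell X-Q(S')^\ell X'$ satisfy

$$E_0=(I-\Pi)X,\qquad E_\ell=(I-\Pi)S^\ell X+\Pi SE_{\ell-1}.\tag{10}$$

The two summands are orthogonal, so $\|E_\ell\|_F\le\|(I-\Pi)\mathcal Z\|_F$ for $\ell\le K$. All outputs have norm at most one, and hence $\mathcal D\le2\eta\sqrt{K+1}$. It thus suffices to use $(1+4\sqrt{K+1}/\varepsilon)^{(K+1)d}$ nodes. This is at most $(1/\varepsilon)^{4Kd}$ when $\varepsilon\le2^{-CK}$.

*Corollary 1.* In case (i), Proposition 1(ii) gives $\mathcal D\le2\varepsilon$. In case (ii), take $V=I$. Then $\mathrm{ReLU}(X)=X$, and $(S',\mathrm{ReLU}(X'))$ is a reduction. The second-difference identity of Appendix B.1 bounds its energy error on scalar filters by $2\varepsilon$, so $\mathcal D\le8\varepsilon$ by Proposition 1(i). Theorem 2 applies in both cases after enlarging $C$. □

### B.7 Proof of Proposition 2

Let $Q$ be an orthonormal basis of the block Krylov subspace for which $Q^\top SQ$ is diagonal. By (10), the signed pair $(Q^\top SQ,Q^\top X)$ has distortion zero. This is the block Lanczos model.

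*Part (i).* Replace a row $x$ of this model, with eigenvalue $\lambda\in[-1,1]$, by two nodes with features $\pm x/\sqrt2$ and operator

$$\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix}.$$

The moments are unchanged.

*Part (ii).* By Carathéodory's theorem, at most $d(d+1)/2$ nonnegatively rescaled rows of $X$ form a matrix $X'$ with Gram matrix $M_0$. Pad $X'$ and the Lanczos model with zeros to a common size. Their feature matrices have equal Gram matrices, so an orthogonal matrix maps the Lanczos features to $X'$. Conjugate the operator by that matrix.

*Part (iii).* We use sampled neighborhood trees, as in Hamilton et al. (2017). Let $h>0$ be a unit vector that is a Perron vector on each component of $S$. Put $\mu_v=h_v^2$ and $x_v=X_v/h_v$, so that $\mathbb E_\mu\|x\|^2=1$. On each component, $\operatorname{diag}(h)^{-1}S\operatorname{diag}(h)=\rho P$, where $\rho\in[0,1]$ and $P$ is a Markov kernel preserving $\mu$.

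Take an $a$-ary tree with $L$ levels, where $a=\lceil2/\varepsilon\rceil$ and $L=\lceil2K/\varepsilon\rceil$. Label its root by a sample from $\mu$, and label children independently by steps of $P$. A node at depth $j$ with label $v$ receives feature $x_v$ and weight $a^{-j}/L$. Propagation is $\rho$ times the average over children, and zero at the leaves. It is a contraction in the weighted norm, and rescaling by the square roots of the weights gives a nonnegative pair with operator norm at most one.

Fix $W\in\mathcal W$. At a node with at least $K$ levels below it, the output is conditionally unbiased for the original output at its label. Its mean-square deviation is at most $1/a$, because the subtrees of its children are conditionally independent. On the last $K$ levels, the expected squared output and the original energy both lie in $[0,1]$. The expected energy of the tree is therefore within $1/a+K/L\le\varepsilon$ of the original, for every $W\in\mathcal W$.

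By Carathéodory's theorem, the expected Gram matrix of the trajectory is a convex combination of those of at most $CK^2d^2$ trees. Take their disjoint union and scale the features by the square roots of the coefficients. Each tree has at most $a^L$ nodes. □
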